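# The Number of Clique Eigenvectors Needed to Solve a Sparse Semidefinite Program

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chordal decomposition allows a sparse semidefinite program (SDP) to be solved through eigenvectors of small clique submatrices. In this paper, we ask how many such eigenvectors are needed, and whether the answer must grow with the number of cliques or their overlap. We first show that overlap can stall the spectral bundle method of Mojtahedi, Liao and Zheng. On strictly complementary problems with $p$ cliques of fixed size, its relative error can stay above $1/10$ for $\sqrt p/4$ iterations. We then give a randomized method that thresholds one clique at a time. It reaches accuracy $\epsilon$ with $\mathcal O(\|Z^\star\|_F R/\epsilon)$ passes over the cliques and $\mathcal O(\mathbf{tr}(Z^\star)^2R^2/\epsilon^2)$ eigenvectors in total, where $Z^\star$ is an optimal dual slack and $R$ is the initial distance to a solution. The constants do not depend on the sparsity pattern, and strict complementarity is not required. Finally, we prove that both bounds are optimal among methods that build their iterates from clique eigenvectors and affine projections.**

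## I. Introduction

We consider a pair of primal and dual SDPs

$$\min_{X\succeq0}\ \{\langle C,X\rangle \mid \mathcal A(X)=b\},\qquad \max_{y,\,Z\succeq0}\ \{b^\top y \mid Z+\mathcal A^*(y)=C\}. \tag{1}$$

When the data share a chordal sparsity pattern, the positive semidefinite (PSD) constraint can be imposed on the $p$ maximal cliques alone [2], [3]. Operator-splitting solvers exploit this by keeping a copy of each clique submatrix and projecting it onto the PSD cone [4]. The standard $\mathcal O(1/\epsilon)$ analysis of such methods uses full eigendecompositions, and it counts each entry once for every clique that contains it.

Spectral bundle methods [5] need only a few eigenvectors per iteration. With tuned parameters they solve $\mathcal O(1/\epsilon^2)$ master problems, and they converge linearly near a strictly complementary solution when the bundle is large enough [6], [7]. Related guarantees for multi-block problems appear in [8]. Truncated and inexact PSD projections offer another way to save eigenvectors [9], [10].

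Mojtahedi, Liao and Zheng [1] combined chordal decomposition with the spectral bundle method. They penalize the smallest eigenvalue of every clique and keep a separate bundle for each. Their method takes $\mathcal O(1/\epsilon^3)$ iterations, or $\mathcal O(1/\epsilon)$ under strict complementarity, with the dependence on the pattern left implicit. This design raises a question. Cliques that share vertices may all report the same violated direction, so how much of the eigenvector budget does overlap waste, and is the waste necessary?

In this work, we show that the waste can be large and that it is avoidable.

- The method of [1] can stall for $\sqrt p/4$ iterations on cliques of fixed size (Theorem 1). With large cliques, it can use a factor of order $p$ more eigenvectors than necessary (Theorem 3).
- One algorithm needs $\mathcal O(\|Z^\star\|_FR/\epsilon)$ passes and $\mathcal O(\mathbf{tr}(Z^\star)^2R^2/\epsilon^2)$ eigenvectors on every pattern (Theorem 2).
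- Neither count can be improved in a linear-span model, even for a single clique (Theorem 3).

The closest earlier results are conditional gradient sliding [11] and the method of Asi et al. [12] for minimizing a maximum of functions. Sliding has the same two exponents in $\epsilon$, but each of its $\mathcal O(1/\epsilon^2)$ linear subproblems involves all $p$ cliques. The method of [12] avoids this factor, but it makes an affine projection for every eigenvector. Section V gives a quantitative comparison.

Section II reviews chordal decomposition and the method of [1]. Section III studies the effect of overlap, Section IV presents the new algorithm, and Section V gives the lower bounds. Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Chordal decomposition

Let $\mathcal H$ be the space of symmetric $n\times n$ matrices with a given chordal pattern, with the Frobenius norm $\|\cdot\|$. Let $\mathcal C_1,\dots,\mathcal C_p$ be the maximal cliques, and let $X_{[k]}$ be the principal submatrix of $X$ on $\mathcal C_k$. Matrices and vectors indexed by $\mathcal C_k$ are padded with zeros when needed. Define

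$$\mathcal K=\{X\in\mathcal H\mid X_{[k]}\succeq0\ \ \forall k\},\qquad \mathcal K^*=\Big\{\sum_{k=1}^pY_k \;\Big|\; Y_k\in\mathbb S_+^{|\mathcal C_k|}\Big\}.$$

These cones are dual to each other. The first consists of the matrices that have a PSD completion [2], and the second consists of the PSD matrices in $\mathcal H$ [3]. Thus the primal problem in (1) is to minimize $\langle C,X\rangle$ over $\mathcal X_0\cap\mathcal K$, where $\mathcal X_0=\{X\in\mathcal H\mid\mathcal A(X)=b\}$. We write $f^\star$ for its value and $\Pi$ for the orthogonal projection onto $\mathcal X_0$.

A pattern is *block-arrow* if all cliques share a set of vertices, called the head, and are otherwise disjoint.

### B. The spectral bundle method

The method of [1] minimizes over $\mathcal X_0$ the penalty function

$$G(X)=\langle C,X\rangle+\rho\sum_{k=1}^p\max\{0,\lambda_{\max}(-X_{[k]})\}.$$

Each clique holds an aggregate $\bar W_k\succeq0$ of unit trace and a matrix $P_k$ with orthonormal columns. The model $\hat G$ replaces the $k$th maximum by the maximum of $\langle W_k,-X\rangle$ over

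$$\hat{\mathcal W}_k=\{\gamma\bar W_k+P_kSP_k^\top\mid\gamma\ge0,\ S\succeq0,\ \gamma+\mathbf{tr}(S)\le1\}.$$

Given a reference point $\Omega\in\mathcal X_0$, the candidate $X$ minimizes $\hat G(X)+\frac\alpha2\|X-\Omega\|^2$ over $\mathcal X_0$. Equivalently,

$$X=\Pi\Big(\Omega+\frac1\alpha\Big(\rho\sum_kW_k-C\Big)\Big) \tag{2}$$

for some multipliers $W_k\in\hat{\mathcal W}_k$ that attain the maxima at $X$. The candidate replaces $\Omega$ if it passes a descent test with parameter $\beta\in(0,1)$. It always fails this test when $G(X)>G(\Omega)$.

The next $P_k$ spans the top $r_{\rm c}$ eigenvectors of $-X_{[k]}$ and $r_{\rm p}$ retained directions. The experiments in [1] use block-arrow patterns and $r_{\rm p}=0$. In that case the next aggregate is $W_k/\mathbf{tr}(W_k)$, and we leave it unchanged if $W_k=0$.

## III. The Effect of Clique Overlap

### A. Assumptions and accuracy

*Assumption 1:* There exist $X^\star\in\mathcal X_0\cap\mathcal K$ and $Z^\star=C-\mathcal A^*(y^\star)=\sum_{k=1}^pY_k^\star$, with $Y_k^\star\in\mathbb S_+^{|\mathcal C_k|}$ and $\langle X^\star,Z^\star\rangle=0$. We are given $X^0\in\mathcal X_0$ and positive numbers $R$ and $\zeta\le\nu$ such that

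$$\|X^0-X^\star\|\le R,\qquad\|Z^\star\|\le\zeta,\qquad\mathbf{tr}(Z^\star)\le\nu.$$

Such a solution pair exists whenever both problems in (1) are strictly feasible.

The function $G$ counts a shared violation once per clique, so it is unsuitable for comparing patterns. We measure the error of $X\in\mathcal X_0$ by the convex function

$$F(X)=\langle C,X\rangle-f^\star+2\phi(X),\qquad\phi(X)=\min_{\delta\ge0}\big\{\nu\delta+\zeta\operatorname{dist}(X+\delta I,\mathcal K)\big\}.$$

Since $F(X^0)\le3\zeta R$, we call $F/(\zeta R)$ the relative error. The next lemma shows that $F$ controls the usual criteria.

*Lemma 1:* For $X\in\mathcal X_0$ and every $k$,

$$|\langle C,X\rangle-f^\star|\le F(X),\qquad-\zeta\lambda_{\min}(X_{[k]})\le\phi(X)\le F(X).$$

If $Z^\star$ is diagonal, then $F(X)\ge\sum_iZ^\star_{ii}|X_{ii}|$.

*Proof:* Let $Z\in\mathcal K^*$ satisfy $\|Z\|\le\zeta$ and $\mathbf{tr}(Z)\le\nu$. Writing $-\langle Z,X\rangle=\delta\,\mathbf{tr}(Z)-\langle Z,X+\delta I\rangle$ shows that $-\langle Z,X\rangle\le\phi(X)$. Also, $\langle C,X\rangle-f^\star=\langle Z^\star,X\rangle$. The claims follow by taking $Z=Z^\star$, then $Z=\zeta vv^\top$ for a unit eigenvector $v$ of $X_{[k]}$, and finally the part of $Z^\star$ on the indices with $X_{ii}<0$. ∎

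### B. Overlap can stall the bundle method

*Theorem 1:* Fix $r\ge1$, $p\ge16$ and $\alpha>0$. There is a block-arrow SDP with $p$ cliques of size $4r$, and a feasible point $X^0$, with the following properties.

1. The primal and dual problems are strictly feasible, and strict complementarity holds in every clique.
2. Assumption 1 holds with $\zeta=\sqrt{3pr}$, $\nu=2pr$ and $R=\sqrt{8pr}$.
3. Take $r_{\rm c}=r$, $r_{\rm p}=0$, any $\beta\in(0,1)$, and any $\rho$ for which the penalty is exact. Started from $\Omega=X^0$ and $\bar W_k=I/(4r)$, the method of [1] has a run in which every candidate and reference point of the first $\lfloor\sqrt p/4\rfloor$ iterations satisfies $F\ge\zeta R/10$.

The run resolves ties by using coordinate eigenvectors and giving all cliques the same multiplier. Unless the steps are too short to make progress, the head follows a slow zigzag of the kind known for conditional gradient methods [13]. Meanwhile, every clique reports the violation in the head, and the violations on its own vertices go unseen.

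### C. Two estimates that do not depend on overlap

The geometry of $\mathcal K$ does not force this slowdown.

*Lemma 2:* For all $Y_k\in\mathbb S_+^{|\mathcal C_k|}$ and $X\in\mathcal H$,

$$\sum_k\|Y_k\|^2\le\Big\|\sum_kY_k\Big\|^2,\qquad\operatorname{dist}^2(X,\mathcal K)\le\sum_k\operatorname{dist}^2\big(X_{[k]},\mathbb S_+^{|\mathcal C_k|}\big).$$

*Proof:* The first inequality holds because $\langle Y_j,Y_k\rangle\ge0$. For the second, $\operatorname{dist}(X,\mathcal K)$ is the maximum of $-\langle X,Z\rangle$ over $Z=\sum_kY_k\in\mathcal K^*$ with $\|Z\|\le1$. Bound $-\langle X,Y_k\rangle$ by $\operatorname{dist}(X_{[k]},\mathbb S_+^{|\mathcal C_k|})\|Y_k\|$, and apply the Cauchy–Schwarz inequality and the first claim. ∎

A vector analogue of the first inequality is used for nonnegative least squares in [14].

## IV. A Clique Thresholding Method

### A. The thresholding operator

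For a symmetric matrix with eigendecomposition $M=\sum_i\lambda_iv_iv_i^\top$ and for $\theta>0$, define

$$\mathcal T_\theta(M)=\sum_{\lambda_i>\theta}\Big(\lambda_i-\frac\theta2\Big)v_iv_i^\top.$$

Operators between hard and soft thresholding were studied in [15]. The purpose of this one is to make every computed eigenvector decrease a potential by a fixed amount.

*Lemma 3:* If $Y=\mathcal T_\theta(M)$, then

$$Y\succeq0,\qquad Y-M\succeq-\theta I,\qquad\langle Y-M,Y\rangle\le-\frac{\theta^2}4\operatorname{rank}(Y).$$

*Proof:* The matrix $Y-M$ has eigenvalue $-\theta/2$ on the retained eigenvectors and $-\lambda_i\ge-\theta$ on the others. Each nonzero eigenvalue of $Y$ exceeds $\theta/2$. ∎

### B. The algorithm

We treat the affine constraints as one more block, with variable $Y_0=\mathcal A^*(y)-C$. Dual feasibility then reads $\sum_{k=0}^pY_k=0$. Algorithm 1 is a stochastic primal-dual hybrid gradient iteration [16] (see also [17]) in which $\mathcal T_\theta$ replaces the PSD projection. It has no master problem.

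**Algorithm 1** Clique thresholding for sparse SDPs

> **Require:** $X^0,R,\zeta,\nu$ and a number of passes $T\ge1$.
>
> **Initialization:** Set $N=p+1$, $\alpha=\zeta/R$ and $\delta=\zeta R/(\nu T)$. Let $C_0$ be the projection of $C$ onto $\ker\mathcal A$. Set $Y_0^0=-C_0$ and $Y_k^0=0$ for $k\ge1$.
>
> **For** $t=0,\dots,NT-1$:
>
> 1. Set $U^t=X^t+S^t/(2\alpha N)$, where $S^t=\sum_{k=0}^pY_k^t$.
> 2. Draw $k$ uniformly from $\{0,\dots,p\}$, independently of the past.
> 3. If $k=0$, set $\hat Y_0^t=Y_0^t+\alpha(\Pi(U^t)-U^t)$. Otherwise, set $\hat Y_k^t=\mathcal T_{\alpha\delta}(Y_k^t-\alpha U^t_{[k]})$.
> 4. Set $Y_k^{t+1}=\hat Y_k^t$, keep the other blocks, and set $X^{t+1}=U^t+(\hat Y_k^t-Y_k^t)/(2\alpha)$.
>
> **Output:** $\bar X=\Pi(\bar U)$, where $\bar U=\frac1{NT}\sum_{t<NT}U^t$, and $\bar Y=\frac1{NT}\sum_{t<NT}Y^t+\frac1T(Y^{NT}-Y^0)$.

Every $Y_0^t$ lies in $-C+\operatorname{range}\mathcal A^*$, so $\bar Y_0=\mathcal A^*(\bar y)-C$ for some $\bar y$. Also, $\bar Z=\sum_{k\ge1}\bar Y_k$ lies in $\mathcal K^*$.

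### C. Computational details

A *pass* consists of $N$ steps. In expectation, it contains one affine projection and one visit to each clique. A visit computes $\operatorname{rank}(\hat Y_k^t)$ eigenvectors, and makes one eigenvalue test to confirm that the rest of the spectrum is at most $\alpha\delta$. We denote by $B$ the total number of eigenvectors over all visits.

Step 1 need not touch the whole matrix. Between two steps that involve a given entry, that entry of $S^t$ is constant. The corresponding entry of $U^t$ therefore follows an arithmetic progression, and both it and its running sum can be updated on demand.

### D. Convergence guarantees

*Theorem 2:* Under Assumption 1, on every chordal pattern, Algorithm 1 satisfies

$$\mathbb E\,F(\bar X)\le\frac{19\,\zeta R}T,\qquad\mathbb E\,B\le\frac{12\,\nu^2T^2}{\zeta^2}, \tag{3}$$

$$\mathbb E\|\bar Z+\mathcal A^*(\bar y)-C\|\le\frac{6\zeta}T,\qquad\mathbb E|b^\top\bar y-f^\star|\le\frac{(3R+6\|X^\star\|)\zeta}T. \tag{4}$$

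In particular, for $0<\epsilon\le\zeta R$, it reaches $\mathbb E\,F(\bar X)\le\epsilon$ with $\mathcal O(\zeta R/\epsilon)$ passes and $\mathcal O(\nu^2R^2/\epsilon^2)$ eigenvectors in expectation.

At the price of more passes, the same eigenvector count is attainable deterministically and without any clique variables.

*Proposition 1:* Under Assumption 1, set $\alpha=2\zeta\sqrt T/R$ and $\delta=\zeta R/(\nu\sqrt T)$. Starting from $X^t$, visit the cliques in order. At each one, add $\sum_{\lambda_i<-\delta}|\lambda_i|v_iv_i^\top$ to the current matrix, where $(\lambda_i,v_i)$ are the eigenpairs of its current submatrix on that clique. Call the result $\tilde X^t$, and set $X^{t+1}=\Pi(\tilde X^t-C/\alpha)$. Then

$$F\Big(\frac1T\sum_{t=1}^TX^t\Big)\le\frac{4\zeta R}{\sqrt T},\qquad B\le\frac{4\nu^2T}{\zeta^2}.$$

On the problems of Theorem 1, both methods reach any fixed relative error in a number of passes independent of $p$.

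## V. Lower Bounds and Comparison

*Definition 1:* An *eigenvector method* maintains a subspace $\mathcal V\subseteq\mathcal H$, initially spanned by $X^0$, $C$ and $I$.

- In a *call*, it selects $k$ and $M\in\mathcal V$, and receives a top eigenvector $v$ of $M_{[k]}$. It adds $vw^\top+wv^\top$ to $\mathcal V$ for every $w$ received so far on that clique, including $v$. When the top eigenvalue is multiple, an adversary chooses $v$.
- A *round* consists of finitely many calls, after which $\Pi(M)$ is added for all $M\in\mathcal V$.

The output is any point of $\mathcal V\cap\mathcal X_0$.

Lower eigenvectors are obtained by deflation. The definition allows randomization, unlimited memory, free eigenvalue tests and arbitrary master problems over the known directions. It includes both methods of Section IV.

*Theorem 3:* Fix integers $B,T\ge1$ and numbers $R>0$ and $0<\zeta\le\nu$. Put $n_0=8\max\{B,\nu^2/\zeta^2\}$. In each case below, there is an instance satisfying Assumption 1 and a way of resolving ties for which the stated bound holds.

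(a) On any chordal pattern with $n\ge n_0$, every eigenvector method that makes at most $B$ calls has error

$$F\ge\frac1{13}\min\Big\{\zeta R,\ \frac{\nu R}{\sqrt B}\Big\}. \tag{5}$$

(b) For $p=1$, every eigenvector method that makes at most $B$ calls in $T$ rounds has error $F\ge\zeta R/(3T+6)$, however large $B$ is.

(c) On any block-arrow pattern with at least $n_0$ head vertices, the method of [1], with any parameters and initial aggregates $I/|\mathcal C_k|$, obeys (5) as long as it has computed at most $B$ eigenvectors *per clique*.

Parts (a) and (b) adapt the sparsity argument for conditional gradient methods [18] and the chain argument for affinely constrained problems [19]. They hold for every run, so Markov's inequality extends them to expected budgets with different constants. Hence both counts in Theorem 2 are optimal up to absolute constants for $\epsilon<\zeta R/13$. By part (c), the method of [1] can need at least $p\nu^2R^2/(169\epsilon^2)$ eigenvectors.

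Table I compares the bounds with eigenvalue tests included. The first three rows apply the cited methods to the penalty $\langle C,X\rangle+2\nu\max_k\max\{0,\lambda_{\max}(-X_{[k]})\}$. This penalty is $3\nu$-Lipschitz on $\mathcal X_0$, and its optimality gap bounds $F$.

TABLE I: Work to reach error $\epsilon$, with $\kappa=\nu R/\epsilon$ and $\tau=\zeta R/\epsilon\le\kappa$.

| Method | Affine projections or master problems | Clique eigenvalue problems |
|---|---|---|
| Tuned proximal bundle [20] | $\mathcal O(\kappa^2)$ | $\mathcal O(p\kappa^2)$ |
| Sliding [11] | $\mathcal O(\kappa)$ | $\mathcal O(p\kappa^2)$ |
| Asi et al. [12] | $\tilde{\mathcal O}(\kappa^2)$ | $\tilde{\mathcal O}(p\kappa^{2/3}+\kappa^2)$ |
| Algorithm 1 | $\mathcal O(\tau)$ | $\mathcal O(p\tau+\kappa^2)$ |

For the problems of Theorem 1 with fixed $r$ and fixed relative error, the last row gives $\mathcal O(1)$ and $\mathcal O(p)$. The best other entries give $\mathcal O(\sqrt p)$ and $\tilde{\mathcal O}(p^{4/3})$.

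When $p\tau\le\kappa^2$, the count for Algorithm 1 is optimal even with the tests included. We do not claim that the term $p\tau$ is always optimal, since the corresponding term of [12] is smaller when $\kappa^{2/3}\ll\tau$.

## VI. Conclusions

We have determined, up to constants and within the span model, how many clique eigenvectors and rounds a sparse SDP requires. The first number is governed by the trace of the dual slack and the second by its Frobenius norm. Neither grows with the number of cliques or their overlap, and one algorithm attains both. The analysis assumes exact eigenpairs and known bounds $R,\zeta,\nu$. It remains open whether a deterministic method can match the number of passes of Algorithm 1.

## Appendix

### A. Proof of Theorem 1

We first take $r=1$. Put $h=\sqrt p$, and use a head with two vertices. Let $\mathcal X_0$ consist of the matrices with

$$X_{[k]}=\operatorname{diag}(x_1,x_2,z_k,c-z_k),\qquad k=1,\dots,p,$$

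and let $C$ be the diagonal matrix with $C_{[k]}=\operatorname{diag}(h,h,1,0)$. The point $X^0$ has $x=0$ and $z_k=\ell$. The constants $c\ge4$ and $\ell\in\{1,2\}$ are chosen below.

The solution has $x=0$ and $z=0$, with $Z^\star=C$ and $Y_k^\star=\operatorname{diag}(1/h,1/h,1,0)$. The ranks of $X^\star_{[k]}$ and $Y_k^\star$ sum to $4$. The set $\mathcal X_0$ contains a positive definite matrix, and adding the identity outside the head to $C$ gives a positive definite dual slack. Finally, $\|C\|^2=3p$, $\mathbf{tr}(C)\le2p$ and $\|X^0-X^\star\|^2\le8p$. This proves the first two properties.

Exactness requires $\rho\ge1$, since otherwise $G\to-\infty$ as $z_1\to-\infty$. By Lemma 1, $F\ge\sum_k|z_k|$, while $\zeta R<5p$. It therefore suffices to keep $|z_k|\ge1/2$ for all $k$.

*Case 1: $\alpha\le h/8$.* Set $a=h/\alpha$ and $c=a/2$, and choose $\ell$ with $|\ell-1/(2\alpha)|\ge1/2$. Define

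$$s_1=\frac a2,\qquad s_{t+1}=s_t\Big(1-\frac{s_t}a\Big),\qquad g_t=\frac{s_t(a-s_t)}c\le\frac a2.$$

Then $1/s_{t+1}=1/s_t+1/(a-s_t)\le1/s_t+2/a$. Hence $s_t\ge a/(2t)\ge1/\alpha$ for $t\le h/2$.

We claim that, for $t\le h/2$, iteration $t$ is a null step with $z_k=\ell-1/(2\alpha)$ and $W_k=\alpha H_t/(p\rho)$. Here, for odd $t$,

$$x=(0,-s_t),\qquad H_t=\operatorname{diag}(a,\,a-s_t,\,g_t,\,g_t),$$

and for even $t$ the two head coordinates are exchanged.

These values satisfy (2) with $\Omega=X^0$, because $\Pi$ removes the equal entries $g_t$. Also, $\mathbf{tr}(W_k)\le3h/(p\rho)\le1$. It remains to check two facts: $H_t$ is a nonnegative combination of $\bar W_k$ and $P_kP_k^\top$, and both of these are orthogonal to $X_{[k]}$. Together they show that $W_k$ belongs to $\hat{\mathcal W}_k$ and is a maximizer.

For $t=1$, take $P_k=e_1$, a top eigenvector of $-X^0_{[k]}$. Then $H_1=\frac a2(I+e_1e_1^\top)$, $x_1=0$ and $\mathbf{tr}(X_{[k]})=c-s_1=0$.

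Suppose that candidate $t$ is as claimed, say with $t$ odd. Since $s_t\ge1/\alpha$, the unique smallest entry on the diagonal of each clique is $x_2=-s_t$. Therefore

$$G(X)-G(X^0)=(p\rho-h)s_t-\frac p{2\alpha}>0,$$

and the step is null. The next model has $P_k=e_2$ and $\bar W_k$ proportional to $H_t$. At the next claimed candidate, $x=(-s_{t+1},0)$, so $x_2=0$ and $\langle H_t,X_{[k]}\rangle=-as_{t+1}+g_tc=0$. With $\mu=1-s_{t+1}/a\in(0,1)$, we have $\mu g_t=g_{t+1}$ and

$$H_{t+1}=\mu H_t+\big(a-\mu(a-s_t)\big)e_2e_2^\top.$$

Both coefficients are positive, which completes the induction.

*Case 2: $\alpha>h/8$.* Set $c=4$ and $\ell=2$. We show by induction on $t\le h/4$ that the candidates and reference points satisfy $z_k\in[2-t/(2\alpha),2]\subseteq[1,2]$, and that each aggregate is diagonal with its last two entries equal.

Such an aggregate contributes a term that does not depend on $z_k$. Temporarily remove from the model every coordinate vector $P_k$ outside the head. The reduced master problem lowers each $z_k$ by exactly $1/(2\alpha)$ from the reference point. At its solution, $z_k$ and $c-z_k$ are positive, so the removed cuts are inactive. This solution and its multipliers therefore also solve the full master problem, and both properties persist.

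For general $r$, replace every point of $\mathcal X_0$, as well as $C$, by its Kronecker product with $I_r$. The penalized problem becomes $r$ times the one above with penalty $\rho/r$. The bases $P_k\otimes I_r$ and multipliers $W_k\otimes I_r/r$ reproduce the same run. Both $\zeta R$ and the lower bound on $F$ are multiplied by $r$. ∎

### B. Proof of Theorem 2

For the analysis, define $\hat Y_k^t$ by Step 3 for every $k$, whether drawn or not. Put

$$D_k^t=\hat Y_k^t-Y_k^t,\qquad V_k^t=U^t+D_k^t/\alpha.$$

Tuples $Y=(Y_0,\dots,Y_p)$ carry the product norm. With $Y_0^\star=-Z^\star$, we have $\sum_{k\ge0}Y_k^\star=0$. The matrix $C_0$ is also the projection of $Z^\star$ onto $\ker\mathcal A$, so Lemma 2 gives

$$\|Y^0-Y^\star\|^2=\|Z^\star-C_0\|^2+\sum_{k\ge1}\|Y_k^\star\|^2\le2\zeta^2. \tag{6}$$

*One step.* Let $Y'$ be either $Y^\star$ or $Y^0$, let $S'=\sum_{k\ge0}Y_k'$, and define

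$$\Lambda^t=\alpha\|X^t-X^\star\|^2+\frac1{2\alpha}\|Y^t-Y'\|^2.$$

Suppose that $k$ is drawn, and omit the index $t$ on the right-hand sides. Expanding squares gives

$$\alpha\|U^t-X^\star\|^2-\alpha\|X^t-X^\star\|^2\le\tfrac1N\langle U-X^\star,S\rangle,$$

$$\alpha\|X^{t+1}-X^\star\|^2-\alpha\|U^t-X^\star\|^2=\langle U-X^\star,D_k\rangle+\tfrac1{4\alpha}\|D_k\|^2,$$

$$\tfrac1{2\alpha}\big(\|Y^{t+1}-Y'\|^2-\|Y^t-Y'\|^2\big)=\langle V_k-U,\hat Y_k-Y_k'\rangle-\tfrac1{2\alpha}\|D_k\|^2.$$

Adding these relations yields

$$\Lambda^{t+1}-\Lambda^t\le\Big\langle U-X^\star,\frac SN-Y_k+Y_k'\Big\rangle+\langle V_k-X^\star,\hat Y_k-Y_k'\rangle-\frac{\|D_k\|^2}{4\alpha}. \tag{7}$$

The first term has conditional mean $\langle U-X^\star,S'\rangle/N$.

For $k=0$, the second term vanishes. Indeed, $V_0=\Pi(U)$, so $V_0-X^\star\in\ker\mathcal A$, while $\hat Y_0-Y_0'\in\operatorname{range}\mathcal A^*$.

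For $k\ge1$, we have $\alpha(V_k)_{[k]}=\hat Y_k-M$ with $M=Y_k-\alpha U_{[k]}$. Both choices of $Y'$ satisfy $Y_k'\succeq0$ and $\langle X^\star,Y_k'\rangle=0$. Lemma 3 therefore gives

$$\langle V_k-X^\star,\hat Y_k-Y_k'\rangle\le\delta\,\mathbf{tr}(Y_k')-\frac{\alpha\delta^2}4\operatorname{rank}(\hat Y_k)-\langle X^\star,\hat Y_k\rangle. \tag{8}$$

*Number of eigenvectors.* Let $Q=\sum_{t<NT}\|Y^{t+1}-Y^t\|^2$. The increment $Y^{t+1}-Y^t$ has conditional mean $D^t/N$, so $\mathbb E\bar Y=\frac1{NT}\sum_t\mathbb E\hat Y^t$. Take $Y'=Y^\star$, so that $S'=0$. Summing (7) and using (6) and (8), we obtain

$$\mathbb E\Big[\Lambda^{NT}+\frac Q{4\alpha}+\frac{\alpha\delta^2}4B+T\langle X^\star,\bar Z\rangle\Big]\le\alpha R^2+\frac{\zeta^2}\alpha+T\delta\nu=3\zeta R. \tag{9}$$

All terms on the left are nonnegative. Hence $\mathbb EB\le12R^2/\delta^2=12\nu^2T^2/\zeta^2$.

*Objective value.* Take $Y'=Y^0$. Then $S'=-C_0$, $\Lambda^0\le\alpha R^2$, and the right-hand side of (8) is nonpositive. Summing (7) gives

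$$\mathbb E\langle C,\bar X\rangle-f^\star=\mathbb E\langle C_0,\bar U-X^\star\rangle\le\zeta R/T. \tag{10}$$

*Primal feasibility.* Let $\bar D=\frac1{NT}\sum_tD^t$. By Lemma 3, $(V_k^t)_{[k]}\succeq-\delta I$ for $k\ge1$. Averaging over $t$ gives $(\bar U+\delta I)_{[k]}+\bar D_k/\alpha\succeq0$. Since $\Pi$ is affine, we also have $\bar X=\bar U+\bar D_0/\alpha$. By Lemma 2,

$$\operatorname{dist}(\bar X+\delta I,\mathcal K)\le\frac1\alpha\Big(\|\bar D_0\|+\Big(\sum_{k\ge1}\|\bar D_k\|^2\Big)^{1/2}\Big)\le\frac{\sqrt2}\alpha\|\bar D\|.$$

The tuples $\xi^t=Y^{t+1}-Y^t-D^t/N$ are martingale differences, and

$$T\bar D=Y^{NT}-Y^0-\sum_t\xi^t,\qquad\mathbb E\Big\|\sum_t\xi^t\Big\|^2\le\mathbb EQ.$$

Put $q_1^2=\mathbb E\|Y^{NT}-Y^\star\|^2$ and $q_2^2=\mathbb EQ$. By (9), $q_1^2/2+q_2^2/4\le3\zeta^2$, so $q_1+q_2\le3\sqrt2\,\zeta$ by the Cauchy–Schwarz inequality. Together with (6), this gives $T\,\mathbb E\|\bar D\|\le4\sqrt2\,\zeta$. Therefore

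$$\mathbb E\operatorname{dist}(\bar X+\delta I,\mathcal K)\le8R/T,\qquad\mathbb E\phi(\bar X)\le9\zeta R/T.$$

Combining this with (10) proves (3).

*Dual bounds.* Steps 1 and 4 give $2\alpha(X^{t+1}-X^t)=S^t/N+S^{t+1}-S^t$. Summing over $t$,

$$\bar Z+\mathcal A^*(\bar y)-C=\sum_{k\ge0}\bar Y_k=\frac{2\alpha}T(X^{NT}-X^0).$$

By (9), $\mathbb E\|X^{NT}-X^\star\|\le\sqrt3R$. The expected residual is thus at most $2(\sqrt3+1)\zeta/T\le6\zeta/T$. Finally,

$$f^\star-b^\top\bar y=\langle X^\star,\bar Z\rangle-\langle X^\star,\bar Z+\mathcal A^*(\bar y)-C\rangle.$$

The first term is nonnegative and has mean at most $3\zeta R/T$ by (9). This proves (4). ∎

### C. Proof of Proposition 1

A correction $W$ of rank $j$ added to $X$ satisfies $\langle X,W\rangle=-\|W\|^2$ and $\langle X^\star,W\rangle\ge0$. It therefore lowers $\|X-X^\star\|^2$ by at least $\|W\|^2\ge j\delta^2$.

After its correction, a clique satisfies $X_{[k]}\succeq-\delta I$. Later corrections are PSD and preserve this inequality, so $\tilde X^t+\delta I\in\mathcal K$.

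Put $d_t=\|X^{t+1}-\tilde X^t\|$ and $g_t=\langle C,X^{t+1}\rangle-f^\star$. Then $\phi(X^{t+1})\le\nu\delta+\zeta d_t$, and hence

$$F(X^{t+1})\le g_t+\frac\alpha2d_t^2+2\nu\delta+\frac{2\zeta^2}\alpha.$$

Orthogonality of the projection gives $\|\tilde X^t-X^\star\|^2=\|X^{t+1}-X^\star\|^2+d_t^2+2g_t/\alpha$. Summing over $t$,

$$\frac{\alpha\delta^2}2B+\sum_{t=1}^TF(X^t)\le\frac{\alpha R^2}2+T\Big(2\nu\delta+\frac{2\zeta^2}\alpha\Big)=4\zeta R\sqrt T.$$

Both claims follow because $F$ is convex and nonnegative. ∎

### D. Proof of Theorem 3

*Part (a).* Let $L=2\lceil\max\{2B,\nu^2/\zeta^2\}\rceil$, so that $4B\le L\le n_0/2$. Put $\sigma=R/\sqrt{10L}$. Set $a_i=\sigma$ for $i\le L/2$ and $a_i=3\sigma$ for $L/2<i\le L$. Let $\mathcal X_0$ consist of the diagonal matrices with

$$X_{2i-1,2i-1}=a_i-u_i,\qquad X_{2i,2i}=a_i+u_i,\qquad u\in\mathbb R^L,$$

whose other diagonal entries equal $1$. Let $C=\frac\nu L\sum_ie_{2i-1}e_{2i-1}^\top$. Assumption 1 holds with $Z^\star=C$, with $X^\star$ given by $u=a$, and with $X^0$ given by $u=0$.

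Call an index *seen* if it lies in the support of a returned eigenvector. We maintain two properties of every $M\in\mathcal V$:

- each off-diagonal entry in an unseen row is zero;
- the number $u_i(M)=(M_{2i,2i}-M_{2i-1,2i-1})/2$ is the same for all pairs whose two indices are unseen.

Both hold initially. Projections preserve them, because $\Pi(M)$ is the point of $\mathcal X_0$ with $u=u(M)$. By the first property, a call can be answered by a vector supported on seen indices or by a single unseen coordinate vector. Such an answer preserves both properties and reveals at most one index.

After $B$ calls, at least $L/4$ pairs in each half are unseen, and the output has a common value $u_i=s$ on them. By Lemma 1,

$$F\ge\frac\nu L\cdot\frac L4\big(|\sigma-s|+|3\sigma-s|\big)\ge\frac{\nu R}{2\sqrt{10L}}.$$

This implies (5), since $L\le4\max\{B,\nu^2/\zeta^2\}$ and $4\sqrt{10}<13$.

*Part (b).* Let $L=T+2$, $\eta=1/(4\sqrt L)$ and $C=0$. For $u,w\in\mathbb R^L$, define

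$$X(u,w)=\begin{bmatrix}\eta&w^\top\\w&\eta I_L\end{bmatrix}\oplus\operatorname{diag}(2+u_i)\oplus\operatorname{diag}(2-u_i)\oplus\eta I_B\oplus2I_B.$$

The numbers $a_i=u_i+w_i$ and $a_i'=u_i-w_i$ are orthonormal coordinates on this affine family. Define $\mathcal X_0$ by $a_1=1$ and $a_{i+1}=a_i'$ for $i<L$. Take $X^0=X(e_1/2,e_1/2)$, $X^\star=X(\mathbf 1,0)\succ0$ and $Z^\star=0$. Then $\|X^0-X^\star\|^2\le2L$.

Let *link $i$* consist of the three indices, other than the first index of the matrix, that carry $w_i$ or $u_i$. Call the last $2B$ indices *spare*. The *type* of an index is its diagonal entry in $X(0,0)$, which is $\eta$ or $2$. During round $j$, call an index *hidden* if it belongs to a link $i>j$ or is a spare index not yet returned.

We maintain that, for every $M\in\mathcal V$, the hidden rows have no off-diagonal entries, and their diagonal entries depend only on the type. This holds initially.

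A call can then be answered by a vector that vanishes on the hidden indices, or by a hidden spare coordinate of the appropriate type. There are enough spare indices for $B$ calls, so calls preserve the property.

To compute $\Pi(M)$, first project onto the family $X(u,w)$. This gives $u_i=w_i=0$ for $i>j$. Then set $a_1=1$ and average each $a_i'$ with $a_{i+1}$. The result has $u_i=w_i=0$ for $i>j+1$, so the property holds in round $j+1$.

After $T$ rounds, the output therefore has $a_L=0$. Since $a_i-a_{i+1}=2w_i$, we get $\sum_{i<L}w_i=1/2$ and $\|w\|\ge2\eta$. Thus $\lambda_{\min}(X)\le\eta-\|w\|\le-\eta$, and Lemma 1 gives $F=2\phi\ge2\zeta\eta$. Scaling the instance by $R/\sqrt{2L}$ yields $F\ge\zeta R/(2\sqrt2L)\ge\zeta R/(3T+6)$.

*Part (c).* Place the $L$ pairs of part (a) in the head. All candidates are diagonal, so we may return coordinate eigenvectors and break ties by index. The head indices among the top $j$ coordinates of any clique belong to the top $j$ coordinates of the head, and this set is the same for all cliques. Hence $B$ eigenvectors per clique reveal at most $B$ head indices in total.

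Each multiplier $W_k$ is a multiple of the identity on $\mathcal C_k$ plus a matrix supported on seen indices. By (2) and induction, every candidate and reference point has a common value of $u_i$ on the unseen pairs. The final estimate of part (a) applies unchanged. ∎
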